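# Exploration by False Discovery with High-Dimensional Covariates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bandit algorithms for high-dimensional covariates use the LASSO to suppress irrelevant features, and use forced sampling to avoid abandoning a good decision. We show that the first choice can create the need for the second. We study a contextual bandit whose irrelevant covariates are independent Gaussians and whose arms are each optimal for a fixed share of users. The policy is greedy after a short warm start that does not depend on the reward gaps. If the LASSO is tuned slightly below the universal threshold, its false discoveries supply all further exploration, and the policy attains the minimax regret $\sqrt{sT\log(d/s)}$. If it is tuned slightly above that threshold, or if an oracle deletes the irrelevant covariates, the worst-case regret is at least of order $T^{2/3}$, however much the warm start is lengthened. The key step is a first-order expansion of the LASSO on the data that it collects for itself. The expansion shows that the greedy policy behaves like Gaussian Thompson sampling.

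*Key words:* contextual bandits, LASSO, greedy algorithms, false discoveries, Thompson sampling, noise sensitivity

## 1. Introduction

Suppose that a clinic assigns one of $K$ treatments to each arriving patient. It records many covariates, and only a few of them affect the outcome. The LASSO Bandit of Bastani and Bayati (2015) handles this problem with two devices. It regularizes heavily enough to dominate the noise in the irrelevant covariates. It also forces each treatment on some patients, so that an unlucky early estimate cannot remove that treatment from use. The number of forced samples scales as $\sigma^2/h^2$, where $\sigma$ is the noise level and $h$ is a gap between treatments. The clinic therefore needs to know in advance roughly how different its treatments are.

We ask whether the irrelevant covariates could do the exploring instead. When the LASSO selects one by mistake, its prediction for the next patient gains a term that has mean zero and is unrelated to that patient's needs. This term is larger for treatments with less data. A randomized exploration rule adds just such a term on purpose.

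There is a reason to doubt that this works. A greedy policy sends to each arm the patients whose spurious score for that arm is high. The regression can then compensate by lowering the arm's other coefficients, which creates a pessimistic bias as large as the spurious score itself. We prove that the LASSO escapes this feedback. Its false discoveries come from the extreme tail of many random walks, and they are replaced by new ones before they can distort the design.

Let $s$ be the number of relevant covariates, $d$ the number of irrelevant ones, and $T$ the horizon. We obtain three results.

- **An expansion.** The error of each arm's LASSO estimate is, to first order, a vector of explicit length supported on the irrelevant covariates. These vectors are orthogonal across arms (Theorem 2).
- **Optimal regret.** With a warm start of $O(s\log^3(dT))$ rounds, the remaining regret of the greedy policy is $O(\sigma\sqrt{T[s\log(d/s)+\log T]})$, however small the gaps are. Under a margin condition, the same inputs give polylogarithmic regret (Theorem 1).
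- **A sharp transition.** In a two-armed example, raising the regularization across a narrow window at the universal threshold changes the regret from polylogarithmic to nearly linear. Deleting the irrelevant covariates does the same (Theorem 3).

### 1.1. Related Literature

The bound of Bastani and Bayati (2015) was improved by Wang et al. (2018) and then by Liu and Song (2025). The latter follow a uniform sampling phase with greedy play and reach $O(s\log s\,(\log d+\log T))$ regret. Bounds of this order necessarily concern well-separated arms. Lee et al. (2025) weaken the conditions on the covariates, with a forced-sampling phase that grows as the inverse square of the gap scale. We do not improve the fixed-gap rate. Our contribution is a guarantee for greedy play that is uniform over all gaps, together with a proof that conventional tuning cannot give one.

Greedy LASSO policies are known to work when the features are suitably symmetric or diverse (Oh et al. 2021, Ariu et al. 2022, Ren and Zhou 2024). For shared covariates, Bastani et al. (2021) prove that greedy least squares is rate optimal with two arms under covariate diversity. Otherwise they guarantee success only with an instance-dependent probability. With perturbed contexts and arm-specific parameters, Kannan et al. (2018) need a warm start that grows as the parameters shrink. We allow any fixed $K$, an intercept, and arbitrarily weak signals.

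Two papers are closest in spirit. Dimakopoulou et al. (2017) observe in simulations that fitting noise variables adds noise to a bandit's assignments. Li et al. (2026) show that the randomness of cross-validation can induce exploration resembling Thompson sampling. Our policy is deterministic, and its randomness comes from the users. The resulting perturbation also resembles ensemble sampling (Lu and Van Roy 2017).

For non-adaptive data, tuning at the scale $\sqrt{\log(d/s)}$ is studied by Bellec et al. (2018) and Bellec (2018). Approximating the LASSO by a denoiser is an idea from Javanmard and Montanari (2018) and Bellec and Kuchibhotla (2019). Theorem 2 establishes such an approximation when the estimator's own errors select its design. We also use the small-ball method of Mendelson (2015).

*Structure of the Paper:* §2 gives the model and §3 the policy. §4 states the assumptions and main result and outlines the proof. §5 exhibits the transition, and §6 discusses limitations. The proofs are in the Appendix.

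## 2. Problem Formulation

Write $[n]=\{1,\dots,n\}$. The symbol $\|\cdot\|$ denotes the Euclidean or operator norm. At each time $t\in[T]$ we observe an i.i.d. context $X_t$ and choose an arm $\pi_t\in[K]$. We receive $X_t^\top\beta_{\pi_t}+\epsilon_t$, where the $\epsilon_t$ are independent $\mathcal N(0,\sigma^2)$ noise. The cumulative expected regret is
$$R_T=\sum_{t=1}^T\mathbb E\Big[\max_jX_t^\top\beta_j-X_t^\top\beta_{\pi_t}\Big].$$
After a permutation of coordinates that is unknown to the policy,
$$X_t=(W_t,Z_t)\in\mathbb R^s\times\mathbb R^d,\qquad \beta_i=(\alpha_i,0).$$
Thus $W_t$ contains every covariate that matters for some arm. We take $d\ge s\ge1$ and $T\ge3$, and set $\ell=\log(dT)$.

## 3. Algorithm

### 3.1. LASSO Estimation

Let $n_{i,t}$ be the number of plays of arm $i$ in the first $t$ rounds. Let $\mathbf X$ and $\mathbf Y$ be the design matrix and rewards from these $n=n_{i,t}$ plays. For a threshold $a\ge0$, the all-sample estimate is any measurable choice of
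$$\hat\beta_{i,t}\in\arg\min_\beta\Big\{\frac{\|\mathbf Y-\mathbf X\beta\|^2}{n}+\frac{2\sigma a}{\sqrt n}\|\beta\|_1\Big\}.$$
The *universal threshold* $a=\sqrt{2\log d}$ is roughly the largest standardized correlation between the noise and an irrelevant covariate. Conventional analyses take $a$ to be a larger multiple of $\sqrt{\log(dT)}$.

Let $\mathrm{soft}_a(x)=\mathrm{sign}(x)(|x|-a)_+$, applied to vectors coordinatewise. For $G\sim\mathcal N(0,1)$, define
$$\psi(a)=\mathbb E[\mathrm{soft}_a(G)^2],\qquad k=d\,\psi(a).$$
The quantity $k$ is the expected squared norm of the noise that survives thresholding. It decreases as $a$ increases.

### 3.2. Description of Algorithm

> **Algorithm 1: Greedy LASSO**
>
> **Input parameters:** threshold $a$, warm-start length $q$.
>
> 1. In rounds $1,\dots,Kq$, play each arm $q$ times in a fixed order.
> 2. In each later round $t$, play $\pi_t=\arg\max_iX_t^\top\hat\beta_{i,t-1}$, breaking ties by index.

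The policy has no forced-sample estimator and no localization parameter.

## 4. Regret Analysis

### 4.1. Assumptions

Fix constants $M\ge1$ and $p_*>0$. We first bound the parameters and the tails of the relevant covariates.

**Assumption 1 (parameter set).** $\|\beta_i\|\le b$ for all $i$, and $\mathbb E\exp((u^\top W)^2/M^2)\le2$ for every unit vector $u$.

Second, the relevant covariates must not concentrate near a hyperplane through the origin.

**Assumption 2 (small-ball condition).** $\Pr[|u^\top W|\le x]\le M\sqrt x$ for every unit vector $u$ and every $x>0$.

Given Assumption 1, this holds if $W$ consists of an intercept and a vector whose unit projections have uniformly bounded densities. The coordinates of $W$ need not be independent, centered or symmetric.

Third, every arm must be useful to some users. We require no gap.

**Assumption 3 (arm optimality).** $\Pr[X^\top\beta_i=\max_jX^\top\beta_j]\ge p_*$ for all $i$.

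**Assumption 4 (irrelevant covariates).** $Z\sim\mathcal N(0,I_d)$, independently of $W$.

The *margin condition* is optional. It states that $\Pr[0<|X^\top(\beta_i-\beta_j)|\le x]\le C_0x$ for all $i,j$ and $x>0$.

### 4.2. Main Result

**Theorem 1.** *Under Assumptions 1–4, there are constants $C_1$ and $C$, depending only on $(K,M,p_*)$, with the following property. If*
$$a\ge C_1,\qquad k\ge C_1(sa^2+\log T),\qquad q\ge C_1ka^2\ell,\tag{1}$$
*then*
$$R_T\le Cbq+C\sigma\sqrt{kT}.$$
*Under the margin condition we also have*
$$R_T\le Cbq+CC_0\sigma^2k(\log T)^2.$$
*If in addition $\|W\|_\infty\le M$, one factor of $\log T$ may be replaced by $\min\{s,\log T\}$.*

The middle condition in (1) is an *upper* bound on the regularization. None of the conditions involves the arm parameters or $C_0$.

**Corollary 1.** *Suppose $d\ge C(s+\log T)$. Then there is an $a\ge C_1$ with $k=C_1(sa^2+\log T)$. For this $a$ and the smallest $q$ allowed by (1),*
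$$R_T=O\Big(\sigma\sqrt{T\,[s\log(d/s)+\log T]}+bs\ell^3\Big).$$

When $\log T\le s\log(d/s)$ and $T\ge(b/\sigma)^2s\ell^6$, this matches the following lower bound up to a constant. The lower bound is a standard application of Fano's inequality (compare Ren and Zhou 2024). We include it to confirm that it applies under our assumptions.

**Proposition 1.** *There are absolute constants $c,C>0$ with the following property. Let $K\ge2$, $d\ge Cs$ and $T\ge(\sigma/b)^2s\log(d/s)$. Every policy has $R_T\ge c\sigma\sqrt{sT\log(d/s)}$ on some instance satisfying Assumptions 1–4 with $M=2$ and $p_*=1/2$.*

### 4.3. Key Steps in the Proof of Theorem 1

#### 4.3.1. An Expansion for the All-Sample Estimator

An oracle inequality says that the estimation error is small. For exploration, we need to know that the error is also large enough, and that it points in a harmless direction. Put $\tau_{i,t}=\sigma\sqrt{k/n_{i,t}}$.

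**Theorem 2.** *Let Assumptions 1, 2 and 4 hold, and fix $\mu,\delta\in(0,1)$. Suppose (1) holds with $C_1$ large enough in terms of $(K,M,\mu,\delta)$. Then, with probability at least $1-1/T$, the following holds for all $t\in[Kq,T]$. There are orthonormal vectors $o_{i,t}\in\mathbb R^d$, one for each arm with $n_{i,t}\ge\mu t$, such that*
$$\big\|\hat\beta_{i,t}-\beta_i-\tau_{i,t}(0,o_{i,t})\big\|\le\delta\,\tau_{i,t}.\tag{2}$$

Given the history, the estimated rewards of these arms for the next user are therefore
$$X^\top\hat\beta_{i,t}=X^\top\beta_i+\sigma\sqrt{k/n_{i,t}}\;(G_i+\text{a remainder of size }O(\delta)\text{ in }L^2).$$
Here the $G_i=Z^\top o_{i,t}$ are independent standard normals, and they are independent of $W$. This has the form of a Gaussian Thompson sample whose variance is inflated by $k$.

The proof compares the LASSO with a soft-thresholded random walk. In any one round, the policy biases $Z_t$ only within the span of the $K$ current estimates. At a high threshold, soft-thresholding is sensitive to noise: once an arm's sample has grown by a small fraction, the thresholded walk is almost unpredictable from its past. It is therefore nearly orthogonal to all but the most recent directions of bias (Lemma 3).

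#### 4.3.2. No Arm Is Abandoned

With constant probability, arm $i$ is optimal, its error is positive, and all other errors are negative. The policy then plays arm $i$, whatever the gaps are. This keeps every arm within the scope of Theorem 2.

**Proposition 2.** *Let $\mu=p_*3^{-K}/4$, and let $\delta\le1/5$ be small enough in terms of $(K,M,p_*)$. Under the conditions of Theorem 1, with probability at least $1-2/T$, both $n_{i,t}\ge\mu t$ and (2) hold for all $i$ and all $t\in[Kq,T]$.*

#### 4.3.3. Bounds on the Cumulative Expected Regret

Theorem 1 follows by adding the applicable rows of Table 1.

**Table 1. Sources of Regret**

| Source | Upper bound |
|---|---|
| Warm start | $Cbq$ |
| Failure of the event in Proposition 2 | $Cb$ |
| Greedy rounds, in general | $C\sigma\sqrt{kT}$ |
| Greedy rounds, under the margin condition | $CC_0\sigma^2k(\log T)^2+Cb$ |

## 5. Case Study: Two Similar Treatments

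Let $K=s=2$ and $\sigma=1$. Each patient has a biomarker $U$ that is uniform on $[0,1]$. For $h\in(0,1/2]$, set
$$W=(U,1-U),\qquad\alpha_1=(1+h,1-h),\qquad\alpha_2=(1,1),$$
and let $Z$ satisfy Assumption 4. The reward difference is $h(2U-1)$, so playing a fixed arm costs $h/4$ per round. The assumptions hold with $b=2$, $M=3$, $p_*=1/2$ and $C_0=1/h$. Let $R_T^*$ be the supremum over $h$ of the regret of Algorithm 1.

**Theorem 3.** *There are absolute constants $c,C>0$ such that the following hold in this example.*

*(a) Suppose (1) holds and $T\ge2q$. Then $R_T\le C(q+h^{-1}k\log T)$ for each $h$, and*
$$c\sqrt{kT}\le R_T^*\le C(q+\sqrt{kT}).$$

*(b) Suppose $q\ge C(a^2+\ell)^3$, and suppose that either*

- *(i) $a^2\ge2\log d+4\log\ell+C$, or*
- *(ii) the algorithm is given only $W$, with any $a\ge0$ (so least squares is included).*

*Then $R_T\ge cT/\sqrt q$ at $h=q^{-1/2}$, and $R_T^*\ge cT^{2/3}$.*

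By part (a), the term $\sqrt{kT}$ is exact in order, and it falls as $a$ rises to the value in Corollary 1. That value satisfies $a^2\ge2\log d-5\log\ell-C$. By part (b), a further increase of only $O(\log\log(dT))$ in $a^2$ destroys the guarantee.

For a concrete comparison, let $q$ be a large multiple of $\ell^3$ and let $h=q^{-1/2}$. On this one instance, the regret is $O(\ell^{7/2})$ at the lower end of the window. It is $\Omega(T/\ell^{3/2})$ at the upper end. It is also $\Omega(T/\ell^{3/2})$ for a greedy decision-maker who is told exactly which covariates matter.

## 6. Conclusions and Future Work

The LASSO's false discoveries can replace gap-dependent forced sampling at no cost in the minimax rate. Removing them can make a greedy policy polynomially worse.

The result has limits. The irrelevant covariates are independent Gaussians, and our construction uses their rotation invariance. Assumption 2 excludes most discrete relevant covariates, and Assumption 3 excludes arms that are never optimal. The constants from our proof are large and grow rapidly with $K$, and we have not tested the effect at practical sizes. It would be useful to treat correlated or binary irrelevant covariates, and to determine on which side of the transition cross-validation falls.

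## Appendix. Proofs

We use standard concentration, symmetrization and contraction inequalities (Boucheron et al. 2013, Wainwright 2019), together with the following facts.

**(F1) Gaussian concentration.** If $f$ is an $L$-Lipschitz function of a standard Gaussian vector, then $\mathrm{Var}f\le L^2$ and $\Pr[|f-\mathbb Ef|>Lx]\le2e^{-x^2/2}$. Hence a nonnegative $f$ is within $L(x+1)$ of $(\mathbb Ef^2)^{1/2}$, except with that probability.

**(F2) Hypercontractivity** (Nelson 1973). Let $U_\rho f(x)=\mathbb Ef(\rho x+\sqrt{1-\rho^2}\,G)$ for $\rho\in[0,1]$. Under the standard Gaussian measure, $\|U_\rho f\|_{L^2}\le\|f\|_{L^{1+\rho^2}}$.

**(F3) Self-normalized bound** (Abbasi-Yadkori et al. 2011, Theorem 1). Let $x_r$ be predictable vectors and let $\epsilon_r$ be conditionally standard normal. Put $N=\sum_{r\le t}\epsilon_rx_r$ and $A=\sum_{r\le t}x_rx_r^\top$. For fixed $t$, with probability at least $1-\gamma$,
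$$N^\top(tI+A)^{-1}N\le\log\det(I+A/t)+2\log(1/\gamma).$$

## A. The Expansion

By rescaling, take $\sigma=1$. We may assume $T\ge Kq$.

In this section, $C$ depends only on $(K,M,\mu)$. A small number $\eta\in(0,1/4]$ will be fixed at the end, and $C_1$ is then taken large in terms of $(K,M,\mu,\eta)$. We write "w.h.p." for "with probability at least $1-C/T^2$." Since $T\ge C_1$, all the events below hold together with probability at least $1-1/T$.

### A.1. A Construction of the Process

Take mutually independent variables $W_t$, $\xi_t$, $V_{i,n}$ and $\epsilon_{i,n}$, for $t,n\in[T]$ and $i\in[K]$. Here $W_t$ has the law of $W$, the vectors $\xi_t$ and $V_{i,n}$ are $\mathcal N(0,I_d)$, and $\epsilon_{i,n}$ is $\mathcal N(0,1)$.

Let $P_t$ be the orthogonal projection onto the span of the $Z$-parts of $\hat\beta_{1,t-1},\dots,\hat\beta_{K,t-1}$. During the warm start, let $P_t=0$. Round $t$ proceeds as follows.

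1. Choose $\pi_t$ as if the context were $(W_t,\xi_t)$.
2. Let $(V_t,\epsilon_t)$ be the first unused pair $(V_{\pi_t,n},\epsilon_{\pi_t,n})$.
3. Set $Z_t=P_t\xi_t+(I-P_t)V_t$.

Let $\mathcal F_t$ be generated by the variables used through round $t$. Given $\mathcal F_{t-1}$, the variables $W_t,\xi_t,V_t,\epsilon_t$ are independent with the stated laws. Thus $X_t=(W_t,Z_t)$ has the required law and is independent of the past. Since $P_tZ_t=P_t\xi_t$, the arm $\pi_t$ is the one that Algorithm 1 chooses for $X_t$. So this process has the law of the original one.

Define
$$S_{i,n}=\sum_{j\le n}\epsilon_{i,j}V_{i,j},\qquad Q_{i,n}=\sum_{j\le n}\epsilon_{i,j}^2,\qquad g_{i,n}=\frac{\mathrm{soft}_{a\sqrt n}(S_{i,n})}{n}.$$
Given all the noise variables, $S_{i,n}/\sqrt{Q_{i,n}}$ is a standard Gaussian vector. By chi-squared concentration, w.h.p.
$$|Q_{i,n}-n|\le C(\sqrt{n\log T}+\log T)\quad\text{for all }i,n.\tag{3}$$
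Condition (1) gives $q\ge C_1^2a^4\ell$. So (3) implies $|Q_{i,n}/n-1|\le C/(C_1a^2)$ whenever $n\ge q/2$.

Let $p_{i,r}=\Pr[\pi_r=i\mid\mathcal F_{r-1}]$. By Azuma's inequality, w.h.p.
$$\Big|n_{i,t}-n_{i,t'}-\sum_{t'<r\le t}p_{i,r}\Big|\le C\sqrt{t\log T}\quad\text{for all }i\text{ and }t'<t\le T.\tag{4}$$

### A.2. Size and Turnover of the False Discoveries

**Lemma 1.** *For $x\ge2$ and an absolute constant $c>0$,*
$$cx^{-3}e^{-x^2/2}\le\psi(x)\le e^{-x^2/2},\qquad 0\le-\psi'(x)/\psi(x)\le2x.$$

*Proof of Lemma 1.* We have
$$\psi(x)=\sqrt{2/\pi}\,e^{-x^2/2}\int_0^\infty y^2e^{-xy-y^2/2}\,dy.$$
The integral is at most $2/x^3$, and its part over $[0,1/x]$ is at least $c/x^3$. Next, $-\psi'/\psi$ equals $x$ plus the mean of the density proportional to the integrand. That density is a Gamma density with mean $3/x$, multiplied by a decreasing function. So its mean is at most $3/x\le x$. □

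**Lemma 2.** *W.h.p., for all $i\ne j$ and all $n,n'\in[q,T]$:*

*(a) $\big|\|g_{i,n}\|-\sqrt{k/n}\big|\le\eta\sqrt{k/n}$;*

*(b) the set $J_{i,n}=\{l:|(S_{i,n})_l|>(a-1/a)\sqrt n\}$ has at most $200ka^2$ elements;*

*(c) $|g_{i,n}^\top g_{j,n'}|\le\eta k/\sqrt{nn'}$.*

*Proof of Lemma 2.* Condition on noise variables satisfying (3), and write $S_{i,n}=\sqrt Q\,G$ with $Q=Q_{i,n}$. For $x\in\{a,a-2/a\}$,
$$\mathrm{soft}_{x\sqrt n}(S_{i,n})=\sqrt Q\,\mathrm{soft}_{x'}(G),\qquad x'=x\sqrt{n/Q},\qquad|x'-x|\le\frac C{C_1a}.$$
By (F1), w.h.p. $\|\mathrm{soft}_{x'}(G)\|$ is within $C\sqrt{\log T}\le C\sqrt{k/C_1}$ of $\sqrt{d\psi(x')}$.

For $x=a$, Lemma 1 gives $|d\psi(x')/k-1|\le C/C_1$, which proves (a). For $x=a-2/a$, it gives $d\psi(x')\le e^5k$. Each element of $J_{i,n}$ contributes at least $n/a^2$ to $\|\mathrm{soft}_{x\sqrt n}(S_{i,n})\|^2$, which proves (b).

For (c), condition also on the vectors $V_{j,\cdot}$. The inner product is then an odd function of $G$ with Lipschitz constant $\|g_{j,n'}\|\sqrt Q/n$. By (F1) and (a), w.h.p. its absolute value is at most $C\sqrt{k\log T/(nn')}$. □

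The next lemma controls the feedback between the estimator and its design.

**Lemma 3.** *W.h.p., for all $i$, all $n\in[q,T]$, and all rounds $r$ with $n_{i,r-1}\le(1-\eta)n$,*
$$\|P_rg_{i,n}\|\le\eta\sqrt{k/n}.$$

*Proof of Lemma 3.* Condition on noise variables satisfying (3). Fix $i,n,r$ and put $n'=\lfloor(1-\eta)n\rfloor$. Let $\mathcal H$ be generated by all the independent variables of §A.1 except the $V_{i,j}$ with $j>n'$. The process does not use those vectors before play $n'+1$ of arm $i$. Hence
$$P=P_r\,\mathbf 1\{n_{i,r-1}\le n'\}$$
is $\mathcal H$-measurable. Let $\bar g=\mathbb E[g_{i,n}\mid\mathcal H]$.

Given $\mathcal H$, the vector $g_{i,n}$ is a $(C/\sqrt n)$-Lipschitz function of a standard Gaussian vector. Apply (F1) along an orthonormal basis of the range of $P$, which has dimension at most $K$. A union bound over $(i,n,r)$ shows that w.h.p.
$$\|P(g_{i,n}-\bar g)\|\le C\sqrt{\log T/n}.$$

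It remains to bound $\bar g$. Put $a'=a\sqrt{n/Q_{i,n}}$, $f=\mathrm{soft}_{a'}$ and $\rho^2=Q_{i,n'}/Q_{i,n}$. By (3), $\rho^2\le1-\eta/2$. Coordinatewise,
$$\bar g=\frac{\sqrt{Q_{i,n}}}{n}\,(U_\rho f)\big(S_{i,n'}/\sqrt{Q_{i,n'}}\big).$$
The function $f$ vanishes outside a set of Gaussian measure at most $e^{-a'^2/2}\le e^{-a^2/4}$. So (F2) and Hölder's inequality give
$$\|U_\rho f\|_{L^2}\le\|f\|_{L^{1+\rho^2}}\le\|f\|_{L^2}\big(e^{-a^2/4}\big)^{\frac1{1+\rho^2}-\frac12}\le\sqrt{\psi(a')}\;e^{-\eta a^2/32}.$$
Since $U_\rho f$ is 1-Lipschitz and $d\psi(a')\le2k$, (F1) shows that w.h.p.
$$\|\bar g\|\le\frac C{\sqrt n}\Big(\sqrt k\,e^{-\eta a^2/32}+\sqrt{\log T}\Big).$$
The lemma follows from $a\ge C_1$ and $k\ge C_1\log T$. □

### A.3. The Adaptive Design

For an arm $i$ and a time $t$, let $\mathbf X=(\mathbf W,\mathbf Z)$ and $\boldsymbol\epsilon$ be the design and noise from its $n=n_{i,t}$ plays. Set $m=\lceil s+200ka^2\rceil$. By (1), $m\le202ka^2$ and $q\ge C_1m\ell/202$.

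**Lemma 4.** *W.h.p., for all $i$ and all $t\in[q,T]$,*
$$\|\mathbf X^\top\boldsymbol\epsilon-(0,S_{i,n})\|\le C\sqrt{t(s+\log T)}.$$

*Proof of Lemma 4.* The vector on the left is $N=\sum_{r\le t}\epsilon_rx_r$, where
$$x_r=\mathbf 1\{\pi_r=i\}\,\big(W_r,\;P_r(\xi_r-V_r)\big).$$
This vector is determined before $\epsilon_r$ is revealed. By (F3), w.h.p.
$$\|N\|^2\le(t+\|A\|)(\mathrm{tr}A/t+C\log T).$$
Since $t\ge s+\log T$, a net argument and Bernstein's inequality give $\|\sum_{r\le t}W_rW_r^\top\|\le Ct$ w.h.p. The sum $\sum_{r\le t}\|P_r(\xi_r-V_r)\|^2$ is stochastically dominated by $2\chi^2_{Kt}$, so it too is at most $Ct$ w.h.p. Thus $\|A\|\le Ct$ and $\mathrm{tr}A\le Cst$. □

**Lemma 5.** *W.h.p., for all $i$, all $t\in[q,T]$, all $v=(\theta,u)\in\mathbb R^s\times\mathbb R^d$, and all $m$-sparse $g\in\mathbb R^d$,*
$$|v^\top\mathbf X^\top\mathbf Zg-n\,u^\top g|\le C\|v\|\sum_{r\le t}\sqrt{p_{i,r}}\,\|P_rg\|+C\sqrt{t\ell}\,\big(\sqrt m\|v\|+\|v\|_1\big)\|g\|.$$

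*Proof of Lemma 5.* The expression inside the absolute value is $\sum_{r\le t}D_r$, where
$$D_r=\mathbf 1\{\pi_r=i\}\big[(X_r^\top v)(Z_r^\top g)-u^\top g\big].$$
Averaging over $V_r$ alone turns the bracket into
$$(W_r^\top\theta+\xi_r^\top P_ru)(\xi_r^\top P_rg)-u^\top P_rg.$$
Given $\mathcal F_{r-1}$, this has $L^2$ norm at most $C\|v\|\|P_rg\|$. By Cauchy–Schwarz, for all $v$ and $g$,
$$|\mathbb E[D_r\mid\mathcal F_{r-1}]|\le C\sqrt{p_{i,r}}\,\|v\|\|P_rg\|.$$

Now consider the bilinear form $B(v,g)=\sum_{r\le t}(D_r-\mathbb E[D_r\mid\mathcal F_{r-1}])$. For fixed unit vectors, its increments are conditionally subexponential with parameter $C$. The martingale Bernstein inequality gives
$$\Pr\big[|B(v,g)|>C(\sqrt{tx}+x)\big]\le2e^{-x}.$$
Take $1/4$-nets of the unit spheres on all supports of size at most $m$. This gives at most $e^{Cm\ell}$ pairs. Since $t\ge m\ell$, a union bound shows that w.h.p. $|B(v,g)|\le C\sqrt{tm\ell}$ for all $m$-sparse unit vectors $v$ and $g$.

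For general $v$, sort its coordinates by magnitude and split them into blocks of size $m$. The norms of the blocks sum to at most $\|v\|+\|v\|_1/\sqrt m$. □

**Lemma 6.** *There is a $\kappa=\kappa(M,\mu)>0$ such that w.h.p. the following holds. For all $t\in[q,T]$, all $I\subset[t]$ with $|I|\ge\mu t$, and all $v$ with $\|v\|_1\le2\sqrt m\|v\|$,*
$$\sum_{r\in I}(X_r^\top v)^2\ge\kappa t\|v\|^2.$$

*Proof of Lemma 6.* Let $v=(\theta,u)$ be a unit vector and let $x\le1/2$. We claim that
$$\Pr[|X^\top v|\le x]\le2Mx^{1/4}.$$
If $\|u\|\ge\sqrt x$, the density of $Z^\top u$ bounds the probability by $\sqrt x$. Otherwise $\|\theta\|\ge1/2$. Conditioning on $Z$, Assumption 2 then bounds the probability by $M\,\mathbb E\sqrt{2(x+|Z^\top u|)}\le2Mx^{1/4}$.

Choose $x$ so that $2Mx^{1/4}=\mu/4$. Let $\chi$ equal one on $[-x/2,x/2]$, vanish outside $[-x,x]$, and be linear in between. Consider
$$\sup_v\sum_{r\le t}\big(\chi(X_r^\top v)-\mathbb E\chi(X^\top v)\big),$$
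where $v$ ranges over unit vectors with $\|v\|_1\le2\sqrt m$. By symmetrization and contraction, its mean is at most
$$C\sqrt m\;\mathbb E\Big\|\sum_{r\le t}\zeta_rX_r\Big\|_\infty\le C\sqrt{mt\ell},$$
where the $\zeta_r$ are independent random signs. By bounded differences, w.h.p. the supremum exceeds its mean by at most $C\sqrt{t\log T}$. For large $C_1$, it is then at most $\mu t/4$.

So for every such $v$, at most $\mu t/2$ rounds have $|X_r^\top v|\le x/2$. Take $\kappa=\mu x^2/8$. □

### A.4. Proof of Theorem 2

Work on the events above. Fix $t\ge Kq$ and an arm $i$ with $n=n_{i,t}\ge\mu t$. Note that $n\ge q$. Abbreviate $S=S_{i,n}$, $g=g_{i,n}$, $J=J_{i,n}$ and $\lambda=a\sqrt n$. The vector $g$ is supported on $J$, and $\|g\|\le2\sqrt{k/n}$.

**Step 1: the selection bias is small.** The rounds $r\le t$ with $n_{i,r-1}>(1-\eta)n$ form an interval that contains at most $\eta n$ plays of arm $i$. By (4), the $p_{i,r}$ sum to at most $2\eta t$ over this interval. Their square roots therefore sum to at most $t\sqrt{2\eta}$. Lemma 3 covers all earlier rounds. Hence
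$$\sum_{r\le t}\sqrt{p_{i,r}}\,\|P_rg\|\le(\eta+2\sqrt{2\eta})\,t\sqrt{k/n}\le C\sqrt{\eta kn}.\tag{5}$$

**Step 2: comparison with $(\alpha_i,g)$.** Write $v=(\theta,u)=\hat\beta_{i,t}-(\alpha_i,g)$. The LASSO objective at $\hat\beta_{i,t}$ is at most its value at $(\alpha_i,g)$. Expanding this inequality gives
$$\begin{aligned}\tfrac12\|\mathbf Xv\|^2\le{}&\big[u^\top(S-ng)+\lambda\|g\|_1-\lambda\|g+u\|_1\big]+\lambda\|\theta\|_1\\&+v^\top\big(\mathbf X^\top\boldsymbol\epsilon-(0,S)\big)-\big(v^\top\mathbf X^\top\mathbf Zg-n\,u^\top g\big).\end{aligned}$$

The vector $y=S-ng$ is $S$ clipped to $[-\lambda,\lambda]$, and $y^\top g=\lambda\|g\|_1$. Outside $J$, we have $g_l=0$ and $|y_l|\le\lambda-\sqrt n/a$. So the square bracket equals
$$y^\top(g+u)-\lambda\|g+u\|_1\le-\frac{\sqrt n}{a}\|u_{J^c}\|_1.$$

By Lemma 4 and (1), the next two terms total at most
$$C\sqrt{n(sa^2+\log T)}\,\|v\|\le C\sqrt{kn/C_1}\,\|v\|.$$

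For the last term, use Lemma 5, inequality (5), and $\|v\|_1\le\sqrt m\|v\|+\|u_{J^c}\|_1$. Its absolute value is at most
$$C\sqrt{\eta kn}\,\|v\|+C\sqrt{km\ell}\,\|v\|+C\sqrt{k\ell}\,\|u_{J^c}\|_1.$$
For large $C_1$, condition (1) gives $m\ell\le\eta n$ and $C\sqrt{k\ell}\le\sqrt n/(2a)$. Altogether,
$$\tfrac12\|\mathbf Xv\|^2+\frac{\sqrt n}{2a}\|u_{J^c}\|_1\le C_2\sqrt{\eta kn}\,\|v\|,\tag{6}$$
where $C_2$ depends only on $(K,M,\mu)$.

**Step 3: the remainder is small.** For small $\eta$, (6) gives
$$\|u_{J^c}\|_1\le2C_2a\sqrt{\eta k}\,\|v\|\le\sqrt m\|v\|.$$
Thus $\|v\|_1\le2\sqrt m\|v\|$, and Lemma 6 gives $\|\mathbf Xv\|^2\ge\kappa n\|v\|^2$. Substituting in (6),
$$\|v\|\le(2C_2/\kappa)\sqrt\eta\;\tau_{i,t}.$$

**Step 4: orthonormalization.** Let $H$ have columns $g_{i,n_{i,t}}/\tau_{i,t}$, one for each arm with $n_{i,t}\ge\mu t$. By Lemma 2, $\Gamma=H^\top H$ satisfies $\|\Gamma-I\|\le3K\eta$. Let the $o_{i,t}$ be the columns of $H\Gamma^{-1/2}$. They are orthonormal, and
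$$\|H-H\Gamma^{-1/2}\|=\|\Gamma^{1/2}-I\|\le3K\eta.$$
Choosing $\eta$ small enough that also $(2C_2/\kappa)\sqrt\eta+3K\eta\le\delta$ proves (2). □

## B. Bounding the Regret

In this section, $C$ depends only on $(K,M,p_*)$.

### B.1. Proof of Proposition 2

Let $E_t$ be the event that, at time $t$, every arm has $n_{i,t}\ge\mu t$ and (2) holds for some orthonormal vectors. This event is determined by the first $t$ rounds. On $E_t$, the next context satisfies
$$X^\top(\hat\beta_{j,t}-\beta_j)/\tau_{j,t}=Z^\top o_{j,t}+X^\top w_j,\qquad\|w_j\|\le\delta.$$

A standard normal exceeds $0.4$ with probability greater than $1/3$. So, with conditional probability at least $p_*3^{-K}=4\mu$, arm $i$ is optimal, $Z^\top o_{i,t}>0.4$, and $Z^\top o_{j,t}<-0.4$ for all $j\ne i$.

By Chebyshev's inequality, $\max_j|X^\top w_j|>0.4$ has probability at most $C\delta^2$. Choose $\delta$ so that this is at most $2\mu$. Then, with conditional probability at least $2\mu$, arm $i$ is optimal and overestimated while every other arm is underestimated. Hence $p_{i,t+1}\ge2\mu$ on $E_t$.

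Now work on the events of Theorem 2 and (4). The event $E_{Kq}$ holds because $1/K\ge\mu$. If $E_r$ holds for all $r\in[Kq,t)$, then
$$n_{i,t}\ge q+2\mu(t-Kq)-C\sqrt{t\log T}\ge2\mu t-C\sqrt{t\log T}\ge\mu t.$$
Here we used $2\mu K\le1$ and $t\ge C_1\log T$. Theorem 2 then gives $E_t$, which completes the induction. □

### B.2. Proof of Theorem 1

Given any history, the expected regret of a round is at most $\sum_{i,j}\mathbb E|X^\top(\beta_i-\beta_j)|\le Cb$. So the warm start costs at most $Cbq$. By Proposition 2, the rounds $t+1$ for which $E_t$ fails cost at most $Cb$ in total.

Condition on a history in $E_t$. Every estimation error has norm at most $e_t=2\sigma\sqrt{k/(\mu t)}$. Since the policy is greedy, the realized regret $\varrho$ of the next round satisfies
$$\varrho\le\Delta:=2\max_j|X^\top(\hat\beta_{j,t}-\beta_j)|.$$
We have $\mathbb E\Delta\le Ce_t$. Summing over $t$ proves the first bound.

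Under the margin condition, $\Pr[0<\varrho\le x]\le K^2C_0x$. By Cauchy–Schwarz,
$$\mathbb E\varrho\le K^2C_0x^2+Cb\Pr[\Delta>x]^{1/2}.$$
Take $x=Ce_t\sqrt{\log T}$, so that $\Pr[\Delta>x]\le T^{-2}$. Summing over $t$ proves the second bound.

Finally, suppose $\|W\|_\infty\le M$, and let $\hat\gamma_j$ be the $Z$-part of $\hat\beta_{j,t}$. Then
$$\Delta\le\Delta':=2M\sqrt s\,e_t+2\max_j|Z^\top\hat\gamma_j|.$$
The variable $\Delta'$ depends only on $Z$, while the reward gaps depend only on $W$. Conditioning on $Z$ gives $\mathbb E\varrho\le K^2C_0\,\mathbb E\Delta'^2\le CC_0se_t^2$. Summing over $t$ proves the last claim. □

### B.3. Proof of Corollary 1

The function $d\psi(a)-C_1(sa^2+\log T)$ is continuous and decreases to $-\infty$. It is nonnegative at $a=C_1$ when $d\ge C(s+\log T)$, so it has a root $a\ge C_1$. By Lemma 1, $a^2\le2\log(d/k)\le2\log(d/s)$. Hence $k=O(s\log(d/s)+\log T)$ and $q=O(s\ell^3)$. Now apply Theorem 1. □

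When $s=2$, we have $k\le C\ell$ and $a^2\le2\ell$. The lower bound in Lemma 1 then gives $a^2\ge2\log d-5\log\ell-C$, as stated in §5.

## C. Lower Bounds

In this section, $c$ and $C$ are absolute constants.

### C.1. Proof of Proposition 1

For $d\ge3s$, there is a set of $s$-sparse nonnegative unit vectors in $\mathbb R^{s+d}$ with pairwise distances at least $1/\sqrt2$ and log-cardinality at least $cs\log(d/s)$ (Massart 2007, Lemma 4.10). Draw $w$ uniformly from this set. Let $X$ be standard Gaussian, let $\beta_1=hw$, and let $\beta_j=0$ for $j\ge2$. Take $h^2=c'\sigma^2s\log(d/s)/T$ for a small constant $c'$. The assumptions hold. The laws of the histories under any two values of $w$ have Kullback–Leibler divergence at most $2Th^2/\sigma^2$.

Fix any rule that maps contexts to arms. For $w\ne w'$, its expected regrets on the two instances sum to at least
$$h\,\mathbb E\Big[\min\{|X^\top w|,|X^\top w'|\}\,\mathbf 1\{(X^\top w)(X^\top w')<0\}\Big]\ge ch.$$
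So the rule has regret below $ch/2$ for at most one $w$. The rule used in round $t$ is determined by the history and the policy's own randomness. By Fano's inequality, it has regret below $ch/2$ for the true $w$ with probability at most $1/2$. The regret averaged over $w$ is thus at least $chT/4$. □

### C.2. Proof of Theorem 3

We first check Assumption 2. If $u$ is a unit vector with $|u_1-u_2|\ge1/2$, then $u^\top W$ has density at most $2$. Otherwise $|u^\top W|>1/5$ always. Hence $\Pr[|u^\top W|\le x]\le\min\{1,5x\}\le3\sqrt x$.

**Part (a).** The upper bounds follow from Theorem 1. For the lower bound, take $h=\sqrt{k/T}\le1/2$. Condition on a history in $E_t$ and on the next $W$, and write $\bar\tau=\tau_{1,t}+\tau_{2,t}\ge2h$. By (2) and $\|W\|\le1$, the difference of the estimated rewards is Gaussian with mean at most $h+\delta\bar\tau\le\bar\tau$ in absolute value. Its standard deviation is at least $(1/\sqrt2-\delta)\bar\tau\ge\bar\tau/2$. So the wrong arm is played with probability at least $\Pr[G>2]$. Every round therefore costs at least $ch$ in expectation.

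**Part (b).** Set $h=q^{-1/2}$. Each warm-start round costs $h/4$, so in proving $R_T\ge chT$ we may assume $T>2q$. Consider a reference run that plays arm 2 in every round after the warm start. In this run the two arms have independent i.i.d. samples. We show that Algorithm 1 follows the reference run with probability at least $c$.

*The fit on $W$.* Let $\Sigma=\mathbb E[WW^\top]$ and $\mathbf 1=(1,1)^\top$, and note that $\Sigma^{-1}\mathbf 1=2\cdot\mathbf 1$. For an arm with parameter $\alpha$ and $n\ge q$ samples, define
$$\tilde\alpha=\alpha+(\mathbf W^\top\mathbf W)^{-1}(\mathbf W^\top\boldsymbol\epsilon-a\sqrt n\,\mathbf 1),\qquad N_n=\Sigma^{-1}\mathbf W^\top\boldsymbol\epsilon/n.$$
With probability at least $1-C/T$, the following hold for both arms, all such $n$, and all columns $\mathbf Z_l$:
$$\|\mathbf W^\top\mathbf W/n-\Sigma\|\le C\sqrt{\ell/n},\qquad\|\mathbf W^\top\boldsymbol\epsilon\|+\|\mathbf W^\top\mathbf Z_l\|+\big|\|\boldsymbol\epsilon\|^2-n\big|\le C\sqrt{n\ell}.$$
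By the condition on $q$, it follows that $\|\tilde\alpha-\alpha\|\le C(a+\sqrt\ell)/\sqrt n<1/2$ and
$$\big\|\tilde\alpha-\alpha-N_n+(2a/\sqrt n)\mathbf 1\big\|_\infty\le C\sqrt\ell\,(a+\sqrt\ell)/n\le h.\tag{7}$$
In particular, $\tilde\alpha$ has positive coordinates. It therefore satisfies the optimality conditions for the LASSO on $W$. In case (ii), it is the estimate.

*No false discoveries in case (i).* The correlation of column $l$ with the residual satisfies
$$\big|\mathbf Z_l^\top(\boldsymbol\epsilon-\mathbf W(\tilde\alpha-\alpha))\big|\le|\mathbf Z_l^\top\boldsymbol\epsilon|+C\sqrt\ell\,(a+\sqrt\ell)<|\mathbf Z_l^\top\boldsymbol\epsilon|+\sqrt n/a.$$
So $(\tilde\alpha,0)$ is the unique LASSO solution provided that $|\mathbf Z_l^\top\boldsymbol\epsilon|\le(a-1/a)\sqrt n$ for all $l$.

Condition on noise with $\|\boldsymbol\epsilon\|^2\le n(1+a^{-2})$ for all $n\ge q$, as the bounds above ensure. Then $\mathbf Z_l^\top\boldsymbol\epsilon$ is a Gaussian martingale in $n$. Cover $[q,T]$ by at most $3a^2\ell$ intervals whose endpoints have ratio $1+a^{-2}$. For one column and one interval, the maximal inequality bounds the failure probability by
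$$2\exp\Big(-\frac{(a-1/a)^2}{2(1+a^{-2})^2}\Big)\le2e^{2-a^2/2}.$$
The total failure probability is at most $Cda^2\ell e^{-a^2/2}$. It can be made smaller than any fixed positive number by increasing the constant in (i).

*Arm 1 is abandoned.* Kolmogorov's inequality on dyadic intervals gives an absolute constant $A$ such that arm 2 has $\sup_{n\ge q}\|N_n\|_\infty\le Ah$ with probability at least $1/2$.

For arm 1, given its design, $\sqrt q\,N_q$ is a centered Gaussian vector with covariance close to $\Sigma^{-1}$. So both coordinates of $N_q$ are at most $-(A+4)h$ with probability at least an absolute constant $c_1>0$.

These two events are independent. If the constants in the hypotheses are large enough, the earlier failure probabilities total at most $c_1/4$. So all the events hold together with probability at least $c_1/4$. By (7), we then have, coordinatewise and at every time after the warm start,
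$$\tilde\alpha_1\le1-(A+2+2a)h<1-(A+1+2a)h\le\tilde\alpha_2.$$
Since $W$ is nonnegative and nonzero, Algorithm 1 prefers arm 2 for every context. By induction, it follows the reference run.

Thus, before each greedy round, with probability at least $c_1/4$ the history makes the policy choose arm 2 for every context. The next context is independent of that history. This proves $R_T\ge chT=cT/\sqrt q$.

Finally, at $h=1/2$ the warm start alone costs $\min\{2q,T\}/8$. Therefore
$$R_T^*\ge c\max\big\{T/\sqrt q,\ \min\{q,T\}\big\}\ge cT^{2/3}.\qquad\square$$
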